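\documentclass[aip,preprint]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\erfc}{erfc}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Stable equilibria limit the system size resonance of Gaussian random neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Slightly below criticality, a random neural network is most likely to be spontaneously active at an intermediate size [Wainrib and Garc\'ia del Molino, 2013]. We determine how strong this resonance can be, calling a network active when it has no stable equilibrium. The weights are real Gaussian, and the sigmoid belongs to a class of odd functions containing $\tanh$. As the disorder $\sigma$ increases to $1$, the probability of having a stable equilibrium, minimized over all sizes, is asymptotic to $\sqrt{\pi/2}\,(1-\sigma)^{1/4}$. The optimal size is asymptotic to $\frac14(1-\sigma)^{-2}\log\frac1{1-\sigma}$. The same minimum for the trivial equilibrium alone is smaller than any power of $1-\sigma$. The obstruction is a pair of nonzero stable equilibria which, up to negligible events, exists exactly when the rightmost eigenvalue of the connectivity matrix is real and larger than $1$.
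\end{abstract}

\maketitle

{\bf A recurrent network with random connections can either come to rest or keep moving without any input. Just below the transition to chaos, the outcome depends on the sample, and networks of intermediate size are the most likely to keep moving. It is natural to ask how reliable a source of activity can be obtained by tuning the size alone. The usual test looks at the silent state, and suggests that failures can be made extremely rare. We show that this is too optimistic. A network whose silent state is unstable may still have another stable resting state, and no choice of size makes stable resting states rarer than the fourth root of the distance to criticality. For Gaussian connections and sigmoids such as the hyperbolic tangent, we compute this limit and the size that achieves it.}

\section{Introduction}

We consider the random neural network of Sompolinsky, Crisanti and Sommers \cite{SCS}:
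\begin{equation}
\frac{dx_i}{dt}=-x_i+\sum_{j=1}^nJ_{ij}\phi(x_j),\qquad 1\le i\le n,
\label{model}
\end{equation}
where the $J_{ij}$ are independent real centered Gaussian variables of variance $\sigma^2/n$. Throughout, $0<\sigma\le1$, and the sigmoid satisfies the following assumption, as $\tanh$ and $\arctan$ do:

\medskip
(H) $\phi$ is smooth, odd, bounded and strictly concave on $[0,\infty)$, with $\phi'(0)=1$ and $\phi'''(0)<0$.
\medskip

Mean field theory places the onset of activity at $\sigma=1$. For finite systems, Wainrib and Garc\'ia del Molino \cite{WG} obtained two results:

(i) in simulations with $\sigma$ slightly below $1$, the probability of spontaneous activity is maximal at an intermediate size, while at $\sigma=1$ it appears to tend to $1$;

(ii) for complex Gaussian matrices, the probability that the origin is linearly unstable, maximized over $n$, tends to $1$ as $\sigma\to1^-$, and the maximizing size diverges.

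The proof of (ii) uses Bender's Gumbel law for the rightmost eigenvalue \cite{Bender}, which has since been extended to real matrices \cite{AP,CESX}. That eigenvalue is non-real with probability tending to $1$, in line with the expectation that large random systems first bifurcate through a complex pair \cite{AS}. As Ref.~\onlinecite{WG} points out, however, instability of the origin does not imply activity, because other equilibria may be stable.

Equilibria of random systems are usually counted with the Kac--Rice formula. For isotropic random vector fields the Jacobian belongs to a classical matrix ensemble, and precise counts are available \cite{FK,BFK}. System \eqref{model} is not isotropic, and its equilibria have been counted on the exponential scale \cite{WT,Stub}. The closest rigorous work we know is that of Touboul \cite{Touboul}, who finds the exponential rate of the mean number of equilibria with norm of order $\sqrt n$, estimating the Kac--Rice determinant up to a factor $e^{O(n^{2/3})}$. The equilibria that matter here have norm about $n^{1/4}$. We need their stability, and their probability of existence up to a factor $1+o(1)$.

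Our aim is to find how close to $1$ the probability of having no stable equilibrium can be brought by choosing $n$. We state a lower bound on the failure probability, valid at every size, and identify the size at which it is attained (\textbf{section II}). We then prove the necessary estimates at the edge of the spectrum (\textbf{section III}) and apply them to the nonlinear system (\textbf{section IV}). The scope of the results is discussed in \textbf{section V}.

\section{Probability of spontaneous activity}

An equilibrium is called \emph{stable} if all eigenvalues of its Jacobian have negative real part. Let $p_n(\sigma)$ be the probability that the origin is stable, and let
\[
P_n(\sigma)=\P[\text{system \eqref{model} has a stable equilibrium}].
\]
Almost surely the equilibria are hyperbolic and finite in number (see section IV). By the stable manifold theorem, either there is a stable equilibrium and an open set of initial conditions leads to rest, or almost every trajectory fails to converge. Thus $1-P_n(\sigma)$ is the probability that the network is active from almost every initial condition.

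\begin{theorem}\label{thm1}
Assume (H). As $\sigma\to1^-$,
\begin{equation}
\min_{n\ge1}P_n(\sigma)\sim\sqrt{\frac\pi2}\,(1-\sigma)^{1/4},
\end{equation}
and every minimizing size $\bar n(\sigma)$ satisfies
\begin{equation}
\bar n(\sigma)\sim\frac1{4(1-\sigma)^2}\log\frac1{1-\sigma}.
\end{equation}
In contrast, $\min_np_n(\sigma)=O((1-\sigma)^k)$ for every $k$.
\end{theorem}

This follows from a description of the nonzero stable equilibria. Let $\cN$ be their number, and let $\cR$ be the event that the rightmost eigenvalue of $J$ is real and larger than $1$. We set
\[
s_0=\sqrt n\Big(\frac1\sigma-1\Big),\qquad
\mu_n(s)=\frac{n^{1/4}e^{-2s^2}}{32\pi s^{5/2}},\qquad
\theta_n=\sqrt{\frac\pi2}\Big(\frac{\log n}{8n}\Big)^{1/8},
\]
with $\mu_n(0)=\infty$.

\begin{theorem}\label{thm2}
Assume (H). As $n\to\infty$, uniformly in $\sigma\in(0,1]$,
\begin{equation}
\E\,|\cN-2\cdot\mathbf 1_{\cR}|=o(\theta_n),\qquad
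\P[\cR]=\theta_n\Big(\erf\sqrt{\mu_n(s_0)}+o(1)\Big).
\end{equation}
At criticality, $P_n(1)\sim\theta_n$.
\end{theorem}

Heuristically, $\mu_n(s)$ is the mean number of complex pairs of eigenvalues to the right of $1+s/\sqrt n$, and it drops below $1$ when $s^2\approx\frac18\log n$. A real eigenvalue travels that far with probability about $e^{-s^2}\approx n^{-1/8}$. It then creates a pair of equilibria, at which saturation lowers the gain enough to damp all oscillating modes. Increasing $n$ makes this accident rarer, until the origin itself becomes stable at $s_0^2\approx\frac18\log n$.

\begin{proof}[Proof of Theorem \ref{thm1} from Theorem \ref{thm2}]
Put $\epsilon=1-\sigma$ and $n_\epsilon=\log(1/\epsilon)/(4\epsilon^2)$. We have
\begin{equation}
\max\big(p_n,\P[\cN\ge1]\big)\le P_n\le p_n+\P[\cN\ge1],\qquad
\P[\cN\ge1]=\P[\cR]+o(\theta_n).
\label{sandwich}
\end{equation}
By Lemma \ref{lem1}(a) below and monotonicity in $\sigma$, $p_n=e^{-\mu_n(s_0)}+o(1)$ uniformly in $\sigma$. In particular $P_n\to1$ for fixed $\sigma<1$, so the minimum is attained.

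Take first $n\sim tn_\epsilon$ with $t\in(0.9,1)$ fixed. Then $s_0^2\sim\frac t8\log n$ and $\mu_n(s_0)=n^{(1-t)/4+o(1)}$. By Lemma \ref{lem1}(a), $p_n$ is smaller than any power of $\epsilon$. Hence $P_n\sim\theta_n\sim t^{-1/8}\sqrt{\pi/2}\,\epsilon^{1/4}$, and letting $t\to1$ gives the upper bound.

Now take $n=\bar n(\sigma)$, so that $p_n(\sigma)\to0$. Since $p_n(\sigma)\ge p_n(1)>0$ for each fixed $n$, this forces $n\to\infty$, and then $\mu_n(s_0)\to\infty$. It follows that $P_n\ge(1+o(1))\theta_n$. It also follows that $\epsilon^2n\le s_0^2\le\frac18\log n$, that is, $\theta_n\ge\sqrt{\pi/2}\,\epsilon^{1/4}$. This is the lower bound. The two bounds together give $\log n/(8n)\sim\epsilon^2$, which means $n\sim n_\epsilon$.
\end{proof}

\section{Extreme eigenvalues of real random matrices}

Write $J=\sigma G/\sqrt n$. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $G$, and set
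\[
\rho=\max_j\Re\lambda_j,\qquad f(z)=\det(I-G/z),\qquad L=\sqrt{\log n}.
\]
The size $n$ is large, and constants $C,c$ depend only on $\phi$ and on their subscripts. A constant $C_0\ge10$ will be fixed in section IV. For a random variable, $\|\cdot\|_p$ is the $L^p$ norm.

We start with a crude bound. If $B,B'$ are deterministic real matrices with norm at most $3$ and second singular value at most $1$, then
\begin{equation}
\E\det(B'-BG/\sqrt n)^2\le Cn.
\label{L2}
\end{equation}
Indeed, we may assume that $B$ is diagonal, and expand in the minors of $G$. These are orthogonal in $L^2$, with squared norm $k!$ in size $k$. By the Cauchy--Binet formula, the left side is at most $81\sum_{k=0}^n\binom nkk!\,n^{-k}$. In particular $\|f(\lambda)\|_2\le C\sqrt n$ for real $\lambda\ge\sqrt n$.

We use the correlation functions of the real Ginibre ensemble of size $N\in\{n,n+1\}$, given in Ref.~\onlinecite{BS} for even $N$ and in Ref.~\onlinecite{SW} for both parities. Define
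\[
e_N(\zeta)=\sum_{k=0}^{N-2}\frac{\zeta^k}{k!},\qquad
\omega(z)=e^{-z^2/2}\sqrt{\erfc(\sqrt2|\Im z|)},\qquad
c_N=\frac1{2^{N/2}\Gamma(N/2)}.
\]
The eigenvalues in the closed upper half-plane have correlation functions $R_k=\mathrm{Pf}[\sK(z_i,z_j)]_{i,j\le k}$, where
\[
\sK(z,w)=\begin{pmatrix}\sD(z,w)&\sS(z,w)\\-\sS(w,z)&\sI(z,w)\end{pmatrix},\qquad
\sD(z,w)=\frac{w-z}{\sqrt{2\pi}}\,\omega(z)\omega(w)e_N(zw).
\]
If $\Im w>0$, then $\sS(z,w)=i\sD(z,\bar w)$ and $\sI(w,z)=-\sI(z,w)=i\sS(\bar w,z)$. For real $x,x'>0$, with $\chi_{N-1}$ a chi variable,
\begin{align}
\sS(z,x)&=\omega(z)\Big(\frac{e^{-x^2/2}e_N(zx)}{\sqrt{2\pi}}+c_Nz^{N-1}\P[\chi_{N-1}\le x]\Big),\label{Sreal}\\
\sI(x,x')&=\tfrac12\sgn(x-x')+\int_x^{x'}\sS(t,x')\,dt.\notag
\end{align}
The one-point functions at $|z|=\sqrt n+t$, $t\geq0$, are $O(e^{-t^2/2})$. Therefore
\begin{equation}
\P\big[\max_j|\lambda_j|>\sqrt n+2C_0L\big]=O(n^{-20}).
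\label{radius}
\end{equation}

Consider the cap $\cB=\{\Re z\ge\sqrt n+L/8,\ |z|\le\sqrt n+2C_0L\}$, in which $|\Im z|\le Cn^{1/4}L$. Put
\[
b(z)=e^{-(|z|-\sqrt n)^2}(1+|\Im z|)^{-1/2}.
\]
For $z,w\in\cB$ with imaginary parts $\eta,\eta'$, and for real $x,x'\in\cB$, we claim that
\begin{equation}
|\sD(z,w)|\le C\,\frac{L+|\eta-\eta'|}{1+|\eta+\eta'|}\,b(z)b(w),\qquad
|\sS(z,x)|\le Cb(z),\qquad|\sI(x,x')|\le C.
\label{kernel}
\end{equation}
To see this, let $m=N-1$. Summation by parts, starting from the top term, gives
\[
|e_N(\zeta)|\le\frac{2|\zeta|^m}{(m-1)!\,|\zeta-m|}\qquad(|\zeta|>m).
\]
We have $|zw|-m\ge\sqrt n$ and $\Im(zw)=\sqrt n(\eta+\eta')+o(\sqrt n)$, so $|zw-m|\ge c\sqrt n(1+|\eta+\eta'|)$. The claim follows from Stirling's formula and $|\omega(z)|\le Ce^{-|z|^2/2}(1+|\eta|)^{-1/2}$. Since $(\eta-\eta')^2\le(\eta+\eta')^2+4|\eta\eta'|$, we also have
\begin{equation}
\frac{(L+|\eta-\eta'|)^2}{(1+|\eta+\eta'|)^2(1+|\eta|)(1+|\eta'|)}
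\le\frac{CL^2}{(1+|\eta|)(1+|\eta'|)}+\frac C{(1+|\eta+\eta'|)^2}.
\label{elementary}
\end{equation}

Part (a) of our first lemma is the known Gumbel law \cite{AP,CESX}, with a tail bound on a wider range. Part (b) is the weighted version needed for counting equilibria. The Fredholm determinant method is that of Refs.~\onlinecite{RS,CESX}.

\begin{lemma}\label{lem1}
Uniformly for $s,s'\in[L/3-1,C_0L+1]$, with $\lambda=\sqrt n+s$:

(a) $\P[\rho\le\sqrt n+s']$ equals $e^{-\mu_n(s')}+o(1)$, and is at most $e^{-\mu_n(s')/2}$;

(b) $\E|f(\lambda)|=1+O(n^{-1/10})$, and
\[
\E\big[|f(\lambda)|;\ \rho\le\sqrt n+s'\big]=e^{-(1+o(1))\mu_n(s')}+O(n^{-1/10}).
\]
\end{lemma}

\begin{proof}
Let $\mathcal A=\{z\in\cB:\Re z>\sqrt n+s',\ \Im z>0\}$. At $z=\sqrt n+a+i\eta\in\mathcal A$ the density is
\[
\sS(z,z)=\sqrt{2/\pi}\,\eta\,e^{2\eta^2}\erfc(\sqrt2\eta)\ \times\ e^{-|z|^2}e_N(|z|^2).
\]
The first factor is at most $1/\pi$ and tends to $1/\pi$ as $\eta\to\infty$. The second is a Poisson tail, asymptotic to $e^{-2t^2}/(2t\sqrt{2\pi})$, where $t=|z|-\sqrt n=a+\eta^2/(2\sqrt n)+O(L^2/\sqrt n)$. Hence the mean number of eigenvalues in $\mathcal A$ is asymptotic to
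\[
\frac{e^{-2s'^2}}{(2\pi)^{3/2}s'}\cdot\frac1{4s'}\int_0^\infty e^{-2s'\eta^2/\sqrt n}\,d\eta=\mu_n(s').
\]
The probability that $\mathcal A$ is empty is $\det(I-T)^{1/2}$, where $T$ is the finite rank operator on $L^2(\mathcal A)^2$ with kernel $\big(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\big)\sK$. Its trace is twice the mean number of points. By \eqref{kernel} and \eqref{elementary},
\[
\|T\|_\HS^2\le L^Cn^{1/4}e^{-4s'^2}=o\big(\min(1,\mu_n(s'))\big).
\]
As $\log\det(I-T)=-\tr T+O(\|T\|_\HS^2)$, the set $\mathcal A$ is empty with probability $e^{-(1+o(1))\mu_n(s')}$. The mean number of real eigenvalues in $\cB$ beyond $\sqrt n+s'$ is $O(Le^{-s'^2})=O(n^{-1/10})$. Together with \eqref{radius}, this proves (a).

For (b), take $N=n+1$. By Ref.~\onlinecite{EKS}, the density of real eigenvalues in size $N$ is
\begin{equation}
\sS(\lambda,\lambda)=c_{n+1}\lambda^ne^{-\lambda^2/2}\,\E|f(\lambda)|.
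\label{EKS}
\end{equation}
Moreover, given an eigenvalue at $\lambda$, the other eigenvalues have the law of those of $G$ weighted by $|f(\lambda)|/\E|f(\lambda)|$. The prefactor in \eqref{EKS} is asymptotic to $e^{-s^2}/(2\sqrt\pi)$, and comparison with \eqref{Sreal} gives $\E|f(\lambda)|=1+O(e^{-s^2})$.

The weighted law is again Pfaffian, with kernel
\[
\sK(z,w)-\sK(z,\lambda)\sK(\lambda,\lambda)^{-1}\sK(\lambda,w).
\]
For $z\in\mathcal A$, the two columns of $\sK(z,\lambda)$ are $O(Lb(z)b(\lambda))$ and $O(b(z))$. The matrix $\sK(\lambda,\lambda)^{-1}$ is antidiagonal, with entries of order $1/b(\lambda)$. The correction to the kernel is therefore $O(Lb(z)b(w))$. Its trace and Hilbert--Schmidt norm are $O(L^Ce^{-2s'^2})$, so the estimate for the probability that $\mathcal A$ is empty is unchanged. The weighted density of real eigenvalues at $x\in\cB$ is $O(Lb(x))$, again by \eqref{kernel}. Finally, the event in \eqref{radius} remains negligible by \eqref{L2} and the Cauchy--Schwarz inequality.
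\end{proof}

Next we control the spectrum as seen from a point $z$ just outside the disk. We call $\lambda_j$ \emph{near} if $|z-\lambda_j|\le L/8$, and \emph{far} otherwise.

\begin{lemma}\label{lem2}
There is a constant $K\ge1$ such that, for each fixed $\kappa\in(0,1/10)$, the following holds with probability $1-O(n^{-10})$. We have $\|G\|\le\frac52\sqrt n$, and for every $z$ with $\Re z\ge\sqrt n+L/4$ and $|z|\le5\sqrt n$, at most $K$ eigenvalues are near, and
\[
\sum_{\rm far}\frac1{|z-\lambda_j|^2}\le\Big(\frac12+K\kappa\Big)\log n,\qquad
\Big|\sum_{\rm far}\frac1{z-\lambda_j}-\frac nz\Big|\le Kn^\kappa.
\]
\end{lemma}

\begin{proof}
The norm bound is classical. We count real eigenvalues and eigenvalues in the open upper half-plane separately. By \eqref{kernel} and \eqref{elementary}, $R_k\le(C_kLn^{-1/64})^k$ for $k$ points of $\cB$ of the same type. For a large fixed $k$, a union bound over $O(n)$ disks of radius $L$, together with \eqref{radius}, bounds the number of near eigenvalues.

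Consider next $k$ points $z_i$ of the same type in a disk of radius $r\in[L/8,8n^\kappa]$, whose center $z_0$ lies in the region of the lemma. In the Pfaffian $R_k$, take the factor $\omega(z_i)$ out of the first row and column of the $i$th block. Then replace the arguments of $\sD$ and the first arguments of $\sS$ by free variables $\zeta_i$, keeping all other arguments fixed. This gives an antisymmetric polynomial $Q$ with $R_k=Q(z_1,\dots,z_k)\prod_i\omega(z_i)$. The bounds $|e_N(\zeta)|\le e^{|\zeta|}$, $|\omega(z)|\le e^{-|z|^2/2}$ and $c_N|z|^{N-1}\le Ce^{|z|^2/2}$ give
\[
|Q(\zeta)|\le(Ck\sqrt n)^k\prod_ie^{|\zeta_i|^2/2}\qquad(|\zeta_i|\le6\sqrt n).
\]
Put $\zeta_i=z_0+t(z_i-z_0)$. The entire function $t\mapsto Q(\zeta)\prod_ie^{-\bar z_0\zeta_i+|z_0|^2/2}$ has modulus at least $R_k$ at $t=1$. By antisymmetry it vanishes to order at least $k(k-1)/2$ at $t=0$. Schwarz's lemma on $|t|\le e$ yields
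\[
R_k\le e^{-k(k-1)/2}\big(Ck\sqrt n\,e^{4r^2}\big)^k.
\]
Since $r^2\ge\frac1{64}\log n$, the disk contains more than $Cr^2$ eigenvalues with probability $O(n^{-20})$, for a suitable $C$. A union bound over a net of centers and dyadic radii makes this uniform. Summing over dyadic annuli, the eigenvalues with $L/8<|z-\lambda_j|\le2n^\kappa$ contribute at most $C\kappa\log n$ to the first sum, and at most $Cn^\kappa$ in absolute value to the second.

For the remaining eigenvalues we use the local circular law (Theorem 2.3 of Ref.~\onlinecite{AEK}). For fixed $\kappa,k>0$ and any $C^2$ function $g$ supported in $|w|\le20\sqrt n$, possibly depending on $n$, it gives
\[
\Big|\sum_jg(\lambda_j)-\frac1\pi\int_{|w|<\sqrt n}g(w)\,d^2w\Big|\le n^\kappa\|\Delta g\|_{L^1}
\]
with probability $1-O(n^{-k})$. Take for $g$ the functions $|z-w|^{-2}$ and $(z-w)^{-1}$, cut off smoothly between the distances $n^\kappa$ and $2n^\kappa$ from $z$, and again between $8\sqrt n$ and $9\sqrt n$. In both cases the error is $O(1)$. Since the disk lies in a half-plane bounded by a line through $z$, the first integral term is at most $\log(9n^{1/2-\kappa})$. The second is $n/z+O(n^\kappa)$. A net of mesh $1/n$ gives uniformity in $z$.
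\end{proof}

From now on we fix $\kappa=1/(100K)$ and $h=n^{-\kappa}$, and define
\[
\cZ=\big\{z:\ \Re z\ge\sqrt n+0.3L,\ |z|\le4\sqrt n,\ \min_j|z-\lambda_j|\ge h\big\}.
\]
Let $\xi$ be a standard Gaussian vector in $\mathbb R^n$, independent of $G$. A random vector $v$ is called \emph{odd} if each $v_i\sgn\xi_i$ is a function of $(|\xi_1|,\dots,|\xi_n|)$. The next lemma shows that small differences between the gains of the neurons hardly affect the edge of the spectrum.

\begin{lemma}\label{lem3}
Let $A=\diag(a_i)$, where $a_i$ is a real centered function of $|\xi_i|$ with $\|a_i\|_p\le C_pL/\sqrt n$ for all $p$. Let $M(z)=I-(I+A)G/z$, and let $v,v'$ be odd. With probability $1-O(n^{-10})$, for all $z\in\cZ$,
\[
\Big|\frac{\det M(z)}{f(z)}-1\Big|\le n^{-1/6},\qquad
\big|v^T(M(z)^{-1}-I)v'\big|\le n^{5/6}\|v\|_\infty\|v'\|_\infty.
\]
\end{lemma}

\begin{proof}
We use the following remark twice. Suppose that a random function $g$ is analytic on the $h/3$-neighborhood of a subset of $\{|z|\le5\sqrt n\}$, and that $\|g(z)\|_p\le C_pB$ there for all $p$. Subharmonicity of $|g|^p$ bounds the $p$th moment of its supremum on the subset by $C_pnh^{-2}B^p$. For each fixed $\varepsilon>0$, that supremum is thus at most $n^\varepsilon B$ with probability $1-O(n^{-10})$.

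\emph{The resolvent of $G$.} Condition on a spectrum satisfying the conclusions of Lemma \ref{lem2}. Let $z$ be within $2h/3$ of $\cZ$, and put $\alpha_j=|z-\lambda_j|^{-2}$. We adapt a recursion used for eigenvector overlaps in the complex case \cite{CM,BD}.

By Ref.~\onlinecite{Edelman}, $G$ is orthogonally similar to a block triangular matrix with independent standard Gaussian entries above the diagonal blocks $\Lambda_k$. A real eigenvalue gives a $1\times1$ block. A pair $x\pm i\eta$ gives a block $\big(\begin{smallmatrix}x&b\\-c&x\end{smallmatrix}\big)$ with $bc=\eta^2$. The variables $\delta=|b-c|$ are independent of each other and of the Gaussian entries, with densities proportional to $\delta(\delta^2+4\eta^2)^{-1/2}e^{-\delta^2/2}$. Their moments are bounded uniformly in $\eta$. The quantity $\nu_k=\|(z-\Lambda_k)^{-1}\|_\HS^2$ equals $\alpha_j$ for a real eigenvalue, and $\alpha_j+\alpha_{j'}+\delta^2\alpha_j\alpha_{j'}$ for a pair.

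Let $T_k$ be the corner formed by the first $k$ blocks, and let $Y_k=1+\|(z-T_k)^{-1}\|_\HS^2$. If $X_k$ is the Gaussian matrix above $\Lambda_k$, block inversion gives
\[
Y_k-Y_{k-1}=\nu_k+\big\|(z-T_{k-1})^{-1}X_k(z-\Lambda_k)^{-1}\big\|_\HS^2.
\]
Averaged over $X_k$, this increment has mean $\nu_kY_{k-1}$, and $m$th moment at most $C_m(\nu_kY_{k-1})^m$. Expand $Y_k^p$, iterate, and average over the $\delta$'s. For integers $p\ge2$ this gives
\[
\E\|(z-G)^{-1}\|_\HS^{2p}\le\prod_j\big(1+p\alpha_j+C_p(\alpha_j^2+\alpha_j^p)\big)\le C_pn^{0.53p}.
\]
Here the near eigenvalues contribute $C_ph^{-2Kp}=C_pn^{0.02p}$. The far ones have $\alpha_j\le64/\log n$ and contribute $C_pn^{0.51p}$.

For a fixed complex matrix $T$ and a Haar orthogonal matrix $O$, the moment bounds for linear and quadratic forms on the sphere give
\[
\big\|(OTO^T)_{ij}-\delta_{ij}\tr T/n\big\|_p\le C_p\|T\|_\HS/n.
\]
The conditional law of $G$ is invariant under orthogonal conjugation. Let $W=z(z-G)^{-1}-I$. By Lemma \ref{lem2}, $\tr W/n=O(n^{\kappa-1/2})$, and therefore $\|W_{ij}\|_p\le C_pn^{-0.235}$. By the remark, applied with a union bound over $i,j$ and $p$ large, we may assume that
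\begin{equation}
\max_{i,j}|W_{ij}(z)|\le n^{-1/5}\quad\text{within distance $h/3$ of $\cZ$.}
\label{Wbound}
\end{equation}

\emph{The perturbation.} Condition now on a matrix $G$ satisfying \eqref{Wbound}. We have $M=(I-AW)(I-G/z)$. Put $d=\det M/f=\det(I-AW)$ and $H=d\,(M^{-1}-I)=d\,(I+A)W(I-AW)^{-1}$. With $a_S=\prod_{i\in S}(-a_i)$, expansion by rows gives
\[
d=\sum_Sa_S\det W_{S,S},\qquad
H_{ij}=(1+a_i)\sum_Sa_S\det W_{(i,S),(j,S)},
\]
where $(i,S)$ is the list $S$ preceded by $i$. These formulas define $d$ and $H$ as analytic functions of $z$, even where $M$ is singular.

For $p\ge2$ and real variables with $\E[V|U]=0$, one has $\|U+V\|_p^2\le\|U\|_p^2+(p-1)\|V\|_p^2$ \cite{Rio}. By induction on the number of variables, for any coefficients $c_S$,
\[
\Big\|\sum_Sc_Sa_S\Big\|_p^2\le\sum_S(C_pL^2/n)^{|S|}|c_S|^2.
\]
By Hadamard's inequality, a $k\times k$ determinant of entries of $W$ has squared modulus at most $(kn^{-2/5})^k$. There are at most $n^k/k!$ sets of size $k$. Summing the resulting series gives
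\[
\|d-1\|_p+\|H_{ij}\|_p\le C_pLn^{-1/5}.
\]
Normalize $v,v'$ to have sup norm $1$. The matrix $H$ does not depend on the signs of the $\xi_i$. Given the $|\xi_i|$, the off-diagonal part of $v^THv'$ is therefore a quadratic form in independent signs. The same martingale inequality gives
\[
\|v^THv'\|_p\le\sum_i\|H_{ii}\|_p+C_p\Big(\sum_{i,j}\|H_{ij}\|_p^2\Big)^{1/2}\le C_pLn^{4/5}.
\]
The remark, applied to $d-1$ and $v^THv'$, finishes the proof.
\end{proof}

\section{Stable equilibria of the network}

We now prove Theorem \ref{thm2}. After rescaling $x$, we may assume that $\phi(t)=t-t^3/3+O(t^5)$. Assumption (H) then implies, for $t\ne0$,
\begin{equation}
0<\phi'(t)\le1,\qquad
0<1-\frac{t\phi'(t)}{\phi(t)}\le\min(1,Ct^2),\qquad
\phi(t)^2\le\frac{t^2}{1+ct^2}.
\label{phi}
\end{equation}
For $x\in\mathbb R^n\setminus\{0\}$ we write
\[
u=\phi(x),\qquad D=\diag(\phi'(x_i)),\qquad y=u-Dx,\qquad \ell(x)=\frac{\sqrt n\,|x|}{\sigma|u|}.
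\]
The point $x$ is an equilibrium when $Ju=x$. It is stable when all eigenvalues of $DJ$ have real part below $1$.

\medskip
\emph{Step 1: the Kac--Rice formula.} Given $Ju=x$, the matrix $J$ has the law of
\[
J^x=J+(x-Ju)u^T/|u|^2.
\]
The density of $Ju$ at $x$ is $\Psi(\ell(x))|x|^{-n}/|\mathbb S^{n-1}|$, where $\Psi(\ell)=2c_n\ell^ne^{-\ell^2/2}$. The field $x-Ju$ is smooth and Gaussian, with nondegenerate law at each $x\neq0$. Its nonzero roots are thus almost surely nondegenerate, and the Kac--Rice formula applies (Ref.~\onlinecite{AW}, Theorems 6.2 and 6.4 and Proposition 6.5; see Ref.~\onlinecite{Touboul} for this model). The measure $|x|^{-n}dx/|\mathbb S^{n-1}|$ is the mixture of the laws of $\sqrt q\,\xi$ with weight $dq/(2q)$. Hence the mean number of nonzero equilibria with a Borel property $\mathcal P(x,J)$ is
\begin{equation}
\int_0^\infty\frac{dq}{2q}\,\E\Big[\Psi(\ell(x))\,|\det(I-DJ^x)|;\ \mathcal P(x,J^x)\Big],\qquad x=\sqrt q\,\xi.
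\label{KR}
\end{equation}

If $\zeta_i$ are the eigenvalues of $DJ^x$, then $\prod_{i\le j}(\zeta_i+\zeta_j-2)$ is a polynomial in $J$. It is nonzero at $J=0$, where the only possible nonzero eigenvalue is $1-u^Ty/|u|^2<1$. By \eqref{KR}, all nonzero equilibria are almost surely hyperbolic, and so is the origin. The set of equilibria is then compact and discrete, hence finite.

For any matrix $B$, the matrix determinant lemma gives
\begin{equation}
\det(I-BJ^x)=u^T\adj(I-BJ)\,(u-Bx)/|u|^2.
\label{adj}
\end{equation}
For unit vectors $v,v'$, we have $v^T\adj(X)v'=\det(X+v'v^T)-\det X$. So \eqref{L2} and \eqref{phi} imply, for fixed $x$,
\begin{equation}
\|\det(I-DJ^x)\|_2\le C\sqrt n\,|y|/|u|\le C\sqrt n\min(1,|x|^2).
\label{crude}
\end{equation}

\medskip
\emph{Step 2: reduction to small equilibria.} The function $\Psi$ decreases on $[\sqrt n,\infty)$, and $\Psi(\ell)\le C\sqrt n\,e^{-(\ell-\sqrt n)^2/2}$. By \eqref{phi} and Jensen's inequality, $\sigma^2\ell(x)^2\ge n+c|x|^2$. Thus, for every $\xi\ne0$,
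\[
\int_0^\infty\frac{dq}q\min(1,|x|^2)\,e^{-(\ell(x)-\sqrt n)^2/4}\le C\sqrt n.
\]
Call $\xi$ \emph{typical} if $\|\xi\|_\infty\le\log n$ and its empirical second and fourth moments are within $n^{-1/3}$ of $1$ and $3$. Atypical vectors have probability $O(n^{-10})$, so they contribute $O(1/n)$ to \eqref{KR}. Put
\[
s=s_0+q\sqrt n.
\]
If $\xi$ is typical and $s>C_0L$, then $\ell(x)-\sqrt n\ge cC_0L$, with $c$ independent of $C_0$. We fix $C_0$ so large that this range also contributes $O(1/n)$. For typical $\xi$ and $s\le C_0L$, \eqref{crude} shows that discarding an event of probability $O(n^{-10})$ for each $q$ costs a further $O(1/n)$.

In this remaining range, set
\[
\bar d=\E\phi'(\sqrt q\,\xi_1)=1-q+O(q^2),\qquad
\lambda=\frac{\sqrt n}{\sigma\bar d},\qquad A=D/\bar d-I,\qquad y'=u-\bar dx.
\]
The matrix $A$ satisfies the hypotheses of Lemma \ref{lem3}, and $I-(\lambda/z)DJ=M(z)$. The vectors $u,y,y'$ are odd. For typical $\xi$, Taylor expansion gives
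\begin{equation}
\begin{gathered}
|u|^2\sim nq,\qquad |u|/|x|=\bar d+O(qn^{-1/3}),\qquad \|u\|_\infty\le\sqrt q\log n,\\
u^Ty/|u|^2=2q+O(qn^{-1/3}),\qquad u^Ty'/|u|^2=O(qn^{-1/3}),\\
\|y\|_\infty+\|y'\|_\infty\le Cq^{3/2}\log^3n.
\end{gathered}
\label{taylor}
\end{equation}
In particular $\lambda$ and $\ell(x)$ both equal $\sqrt n+s+O(Ln^{-1/3})$, and
\begin{equation}
\Psi(\ell(x))\,dq=(1+o(1))\,\pi^{-1/2}e^{-s^2}\,ds.
\label{weight}
\end{equation}
We may assume the conclusions of Lemma \ref{lem2}, and those of Lemma \ref{lem3} for this $A$ and for $A=0$, with the finitely many odd vectors used below. Since $\mu_n(L/3)=n^{1/36+o(1)}$, Lemma \ref{lem1}(a) also allows us to assume that $\rho>\sqrt n+L/3$.

\medskip
\emph{Step 3: stability.} Put $h'=(2K+2)h$. Around any $z_0$ with $\Re z_0\ge\sqrt n+L/3-1$ and $|z_0|\le3\sqrt n$, there is a circle contained in $\cZ$ with radius in $[h,h']$. Indeed, each near eigenvalue excludes an interval of radii of length $2h$. We call such a circle \emph{admissible}.

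We have $z\big(u-(\lambda/z)Dx\big)=(z-\lambda)u+\lambda y$, and the same identity with $\bar d$ and $y'$ in place of $D$ and $y$. Hence \eqref{adj}, \eqref{taylor} and Lemma \ref{lem3} give, uniformly on $\cZ$,
\begin{align}
z\det(I-\lambda DJ^x/z)/f(z)&=(1+o(1))(z-\lambda)+(1+o(1))\,2q\lambda,\label{spec1}\\
z\det(I-\lambda\bar dJ^x/z)/f(z)&=(1+o(1))(z-\lambda)+o(h).\label{spec2}
\end{align}
Both $\lambda DJ^x$ and $\lambda\bar dJ^x$ have norm less than $4\sqrt n$. For $\Re z\ge\lambda$, the right side of \eqref{spec1} is $(1+o(1))(z-\lambda+2q\lambda)$, which is nonzero. We draw two conclusions.

(i) \emph{If $\rho>\lambda+h'$, then $x$ is unstable.} This is Rouch\'e's theorem, applied to \eqref{spec1} on an admissible circle around a rightmost eigenvalue of $G$. In particular, stability requires $s\ge L/3-o(1)$.

(ii) \emph{If $\rho\le\lambda-2h$, then $x$ is stable and the rightmost eigenvalue of $J^x$ is real.} In this case the region $\{\Re z\ge\lambda-h,\ |z|\le4\sqrt n\}$ lies in $\cZ$, so \eqref{spec1} gives stability. By \eqref{spec2} and Rouch\'e's theorem, the region contains exactly one eigenvalue of $\lambda\bar dJ^x$, which must be real.

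\medskip
\emph{Step 4: mean numbers of equilibria.} For real $t$ with $L/3-1\le t-\sqrt n\le C_0L+1/2$, put $f^*(t)=h^{-1}\int_t^{t+h}|f|$. Lemma \ref{lem1}(b) gives $\E f^*(t)\le2$. We claim that
\begin{equation}
\max_{|z-t|\le h'}|f(z)|\le Cf^*(t).
\label{fstar}
\end{equation}
Indeed, by Lemma \ref{lem2}, on this disk $f$ is the product of a polynomial of degree at most $K$ and a function with logarithmic derivative $O(1/h)$. The claim follows from the equivalence of norms on polynomials of bounded degree.

Suppose that $s\ge L/3-1/2$. The function $u^T\adj(M(z))y/|u|^2-2qf(z)$ is analytic for $z\ne0$. By Lemma \ref{lem3} and \eqref{taylor}, it is $O(qn^{-1/7}|f(z)|)$ on an admissible circle around $\lambda$. The maximum principle, \eqref{adj} and \eqref{fstar} give
\begin{equation}
\det(I-DJ^x)=2q\big(f(\lambda)+O(n^{-1/7}f^*(\lambda))\big).
\label{det}
\end{equation}

Insert \eqref{weight} and \eqref{det} into \eqref{KR}, and apply Lemma \ref{lem1}(b). Note that $\mu_n(s+O(h))\sim\mu_n(s)$. The additive errors integrate to $O(n^{-1/5})=o(\theta_n)$, because $\int_{L/3-1/2}^\infty e^{-s^2}ds=n^{-1/9+o(1)}$. Let $\cR'$ be the event that the rightmost eigenvalue of $J$ is real. Then (i) bounds $\E\cN$ from above, and (ii) bounds $\E[\cN;\cR']$ from below, by expressions of the form $2\mathcal I+o(\theta_n)$, where
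\[
\mathcal I=\int_{L/3-1/2}^{C_0L}\mathbf 1_{s\ge s_0}\,\frac{e^{-s^2}}{2\sqrt\pi}\,e^{-(1+o(1))\mu_n(s)}\,ds.
\]
Under the substitution $\tau=\mu_n(s)$,
\[
\frac{e^{-s^2}}{2\sqrt\pi}\,|ds|=(1+o(1))\,\theta_n\Big(\frac{8s^2}{\log n}\Big)^{1/8}\frac{d\tau}{\sqrt{\pi\tau}}.
\]
The ratio $8s^2/\log n$ is bounded, and tends to $1$ for fixed $\tau$. By dominated convergence, $\mathcal I=\theta_n(\erf\sqrt{\mu_n(s_0)}+o(1))$, uniformly in $s_0$.

The same integral gives $\P[\cR]$. By \eqref{EKS} and the sentence following it,
\[
\P[\cR]=\int_{\sqrt n/\sigma}^\infty c_nt^{n-1}e^{-t^2/2}\,\E\big[|f(t)|;\ \rho<t\big]\,dt,
\]
where $f$ and $\rho$ now refer to size $n-1$. Write $t=\sqrt{n-1}+s$. The ranges $s<L/3-1/2$ and $s>C_0L$ are negligible by \eqref{L2} and Lemma \ref{lem1}(a), and Lemma \ref{lem1}(b) evaluates the rest. We obtain the stated formula for $\P[\cR]$, together with
\begin{equation}
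\E\cN=2\P[\cR]+o(\theta_n),\qquad \E[\cN;\ \text{not }\cR']=o(\theta_n).
\label{mean}
\end{equation}

Choose $\ell_1$ between $\sqrt n+L/3-1/3$ and $\sqrt n+L/3-1/4$ so that the set $\{\ell(x)=\ell_1\}$ has Lebesgue measure zero. Almost surely it contains no equilibrium. Let $\cN^0$ count the nonzero stable equilibria with $\ell<\ell_1$. Let $\cN^\pm$ count the equilibria with $\ell>\ell_1$ and $\pm\det(I-DJ)>0$. Since $\E f(\lambda)=1$, Lemma \ref{lem1}(b) shows that the negative part of $f(\lambda)$ has mean $O(n^{-1/10})$. Hence (i) and \eqref{det} give
\begin{equation}
\E\cN^0=O(1/n),\qquad\E\cN^-=O(n^{-1/5}).
\label{small}
\end{equation}

\medskip
\emph{Step 5: from the mean to the probability.} The mean in \eqref{mean} could come from very rare networks with many stable equilibria. We exclude this by computing the topological degree of a modified field. Define
\[
F(x)=x-m(x)J\phi(x),\qquad m(x)=\min\big(1,\ell(x)/\ell_1\big),
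\]
with $m$ extended continuously to the origin. On $\{\ell\ge\ell_1\}$ its zeros are the equilibria. Let $\tilde\cN$ be the number of its nonzero roots in $\{\ell<\ell_1\}$. We claim that
\begin{equation}
\E\tilde\cN=O(n^{-1/5}).
\label{extra}
\end{equation}

On $\{\ell<\ell_1\}$ the derivative of $F$ is $I-\tilde J\tilde D$, where
\[
\tilde J=m(x)J,\qquad\tilde D=D+u\gamma^T,\qquad\gamma=\nabla\log\ell=\frac x{|x|^2}-\frac{Du}{|u|^2}.
\]
The vector $\tilde y=u-\tilde Dx$ is exactly the projection of $y$ on $u^\perp$. The Kac--Rice formula for $\tilde\cN$ is \eqref{KR}, with $\Psi(\ell(x))$ replaced by the smaller number $\Psi(\ell_1)$, and with the determinant
\[
u^T\adj(I-\tilde D\tilde J)\,\tilde y/|u|^2.
\]
Since $|u||\gamma|\le2$ and $|\tilde y|\le|y|$, the bound \eqref{crude} still holds, and so do the reductions of Step 2.

Put $\beta=D^{-1}\gamma$. The vectors $\beta$ and $\tilde y$ are odd, with $\|\beta\|_\infty\le C\log n/(n\sqrt q)$ and $\|\tilde y\|_\infty\le Cq^{3/2}\log^3n$. The matrix $I-\tilde D\tilde J$ is the value of
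\[
\tilde M(z)=M(z)-u\beta^T(I-M(z))
\]
at $z=\lambda\ell_1/\ell(x)=\ell_1+o(h)$. On $\cZ$, with $V=M^{-1}-I$, the Sherman--Morrison formula and $u^T\tilde y=0$ give
\[
u^T\adj(\tilde M)\tilde y=\det M\,\Big[(1-\beta^TVu)\,u^TV\tilde y+(|u|^2+u^TVu)\,\beta^TV\tilde y\Big].
\]
By Lemma \ref{lem3}, this is $O(qn^{-1/7}|u|^2|f(z)|)$. The maximum principle on an admissible circle around $\ell_1$ shows that the determinant is $O(qn^{-1/7}f^*(\ell_1))$. Integrating over $q\le C_0L/\sqrt n$ gives
\[
\E\tilde\cN\le Cn^{-1/7}\Psi(\ell_1)L/\sqrt n+O(1/n),
\]
which proves \eqref{extra}.

The map $F(x)-x$ is continuous and bounded, so $F$ has degree $1$ on large balls. Almost surely all zeros of $F$ are nondegenerate, and the origin has index $\iota=\sgn\det(I-m(0)J)$. Summing the indices gives
\[
\cN^+\le1-\iota+\cN^-+\tilde\cN.
\]
If $\iota=-1$, then $J$ has a real eigenvalue larger than $1/m(0)\ge1$. So on $\cR'$ we have $1-\iota\le2\cdot\mathbf 1_\cR$. Stable equilibria have index $+1$, and therefore
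\[
\cN-2\cdot\mathbf 1_\cR\le\cN^0+\cN^-+\tilde\cN+\cN\,\mathbf 1_{\text{not }\cR'}.
\]
By \eqref{mean}, \eqref{small} and \eqref{extra}, the positive part of $\cN-2\cdot\mathbf 1_\cR$ has mean $o(\theta_n)$. By \eqref{mean}, the variable itself also has mean $o(\theta_n)$, and hence so does its absolute value. Finally, $p_n(1)\le e^{-\mu_n(L/3)/2}=o(\theta_n)$, so \eqref{sandwich} gives $P_n(1)\sim\theta_n$. This completes the proof of Theorem \ref{thm2}. \qed

\section{Discussion}

The mechanism is easiest to see in a toy model in which all neurons share the same gain:
\[
\frac{dx}{dt}=-x+\frac{Jx}{1+|x|^2/n}.
\]
Its nonzero equilibria are eigenvectors of $J$ with real eigenvalue $1+q$, where $q=|x|^2/n$. The Jacobian there has the eigenvalue $-2q/(1+q)$, and an eigenvalue $-1+\zeta/(1+q)$ for each other eigenvalue $\zeta$ of $J$. Thus $\cN=2\cdot\mathbf 1_\cR$ almost surely. In the actual network, the gains differ from one neuron to another by amounts as large as their mean reduction, and $J$ is far from normal. Theorem \ref{thm2} says that the identity nevertheless survives, with an error that is small even compared with the probability of the rare event $\cR$.

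The resonance of Ref.~\onlinecite{WG} is therefore present in the nonlinear system, but it strengthens slowly. Near criticality, halving the best achievable probability of a stable equilibrium requires being about $16$ times closer to $\sigma=1$, with more than $256$ times as many neurons. Within the class (H), neither this law nor its constants depend on the sigmoid.

Finally, our lower bound concerns the existence of a stable equilibrium, and we have not estimated its basin. For one random initial condition with a density, the upper bound shows that the probability of activity is at least $1-P_n(\sigma)$. A matching estimate would require proving that, on $\cR$, the stable pair attracts most initial conditions. We have also not distinguished periodic from chaotic activity, or treated non-Gaussian weights.

\end{document}
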